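# Gaussian White Noise on the Plane: The Canonical Process for Bivariate Monotone Functions

Claude

*Autonomous unpublished manuscript*

The greatest convex minorant of Brownian motion plus $t^2$ describes the local behavior of monotone estimators in one variable. We construct the corresponding process for Brownian sheet plus $x^2y^2$. It is unique among solutions whose errors are stationary and satisfy a fourth moment bound. Its slope is a generalized function which is not a function on any open set. The process is the local limit, in measure with respect to the location, of the maximum likelihood estimator in white noise of a bivariate distribution function with a positive Hölder density. In three or more variables the analogous conditions cannot have a unique solution.

## 1. Introduction

When $W(t)+t^2$ is observed on the line, the maximum likelihood estimator (MLE) of the monotone function $2t$ is the slope of the greatest convex minorant of the data. This slope is a step function, and it is the local limit of many monotone estimators. Wellner [15] describes this picture and then proposes a bivariate version: observe $x^2y^2+W(x,y)$ on the whole plane, where $W$ is Brownian sheet, and estimate $4xy$ subject to nonnegative mixed increments. He asks what the MLE is.

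We start from a prior question. The univariate solution has three layers: an envelope, its slope, and the measure formed by the increments of the slope. *Which of these exist in two variables, and which in more than two?*

In two variables the envelope and the measure exist, but the slope exists only as a generalized function. The estimator therefore assigns masses to rectangles without assigning values to points.

Section 2 recalls earlier work. Section 3 constructs the envelope, proves uniqueness under stationarity and a moment bound, and obtains the small noise limit. That limit is proved in measure with respect to the location, not at each prescribed point. Section 4 describes the slope and the measure. Section 5 shows that the construction has no analogue in three or more variables, and Section 6 lists some remaining problems.

## 2. Canonical processes; some earlier results

The univariate process goes back to Prakasa Rao [12] and was analyzed by Groeneboom [6]. Implicitly defined canonical processes were constructed for convex functions in [8] and for competing risks in [9]. These are the closest predecessors of Theorem 3.2 below, but they are indexed by the line.

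For bivariate interval censoring, Song [13] obtained a local minimax lower bound of order $n^{-1/3}$. Groeneboom [7] attained this rate with a plug-in estimator and left the local behavior of the MLE open. Global cube root rates, up to logarithms, were proved by Gao and Wellner [5] for the MLE, and by Fang, Guntuboyina and Sen [4] for least squares regression. Han and Zhang [10] give local limits for explicit block estimators under the different constraint of coordinatewise monotonicity. We know of no earlier construction of the process proposed in [15].

Several of our tools are borrowed. Viewing a large optimization problem from a random point is the method of Aldous and Steele [1]. The passage from uniqueness to a solution determined by the noise follows Yamada and Watanabe [16]. The Fenchel conditions come from Kantorovich duality [14]; for uniqueness in a different stationary transport problem, see Huesmann and Sturm [11]. Our main estimate, (3.13), is of Caccioppoli type: it bounds the energy of a difference of solutions by boundary terms.

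## 3. Bivariate monotone function estimation in Gaussian white noise

Rectangles are compact, with sides parallel to the axes. We write $Z(R)$ for the mixed increment of $Z$ over $R$, and $\partial_{12}=\partial^2/\partial x\partial y$. A function of the form $A_1(x)+A_2(y)$ is called *additive*.

Let $\mathcal C$ be the space of continuous functions on $\mathbb R^2$ that vanish on both axes, with locally uniform convergence. Let $\tau_tZ$ be the element of $\mathcal C$ that differs from $Z(t+\cdot)$ by an additive function. Throughout, $W\in\mathcal C$ is a four-quadrant Brownian sheet, and $W(h)=\int h\,dW$.

The Lebesgue $L_2$ norm is $\|\cdot\|$, and the $L_p(P)$ norm is $\|\cdot\|_p$. Fix a smooth even probability density $\eta$ that is positive exactly on $(-1,1)$. Put $\eta_r=r^{-1}\eta(\cdot/r)$, and let $\psi$ be the characteristic function of $\eta$.

### 3.1. General monotone $f$ on a square

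For a finite signed measure $\mu$ on $Q=[0,1]^2$, let $f_\mu(t)=\mu([0,t_1]\times[0,t_2])$. Suppose that we observe

$$dX(t)=f_0(t)\,dt+\sigma\,dW(t),\qquad t\in Q. \tag{3.1}$$

**Assumption A.** We have $f_0=f_{\mu_0}$, where $\mu_0$ has a strictly positive density $a$ on $Q$ which is Hölder continuous with exponent $\gamma\in(0,1]$. The model $\mathcal F$ is one of the classes

$$\mathcal F_K=\{f_\mu:\mu\ge0,\ \mu(Q)\le K\},\qquad K\ge\mu_0(Q),$$

$$\mathcal F_0=\{f_\mu:\mu\ge0\text{ has the same marginals as }\mu_0\}.$$

The MLE $\widehat f_\sigma=f_{\widehat\mu_\sigma}$ minimizes

$$\phi(f_\mu)=\tfrac12\|f_\mu\|^2-\int X([u_1,1]\times[u_2,1])\,d\mu(u)$$

over $\mathcal F$. The last integral is the pathwise meaning of $\int f_\mu\,dX$. A minimizer exists by weak compactness, and it is unique on $[0,1)^2$ by strict convexity. Let $\widehat F_\sigma$ and $F_0$ be the integrals of $\widehat f_\sigma$ and $f_0$ over $[0,t_1]\times[0,t_2]$.

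**THEOREM 3.1.** *Under Assumption A, there is a continuous additive function $A$ such that*

$$\widehat F_\sigma+A\ge X\ \text{ on }Q,\qquad \int_Q(\widehat F_\sigma+A-X)\,d\widehat\mu_\sigma=0.$$

**Proof.** If $\mu\ge0$ has the marginals of $\widehat\mu_\sigma$, then $f_\mu\in\mathcal F$. Differentiate $\phi$ in the direction $f_\mu-\widehat f_\sigma$. Additive functions integrate to zero against $\mu-\widehat\mu_\sigma$, so we obtain

$$\int(\widehat F_\sigma-X)\,d(\mu-\widehat\mu_\sigma)\ge0.$$

Thus $\widehat\mu_\sigma$ is an optimal coupling of its marginals for the continuous cost $\widehat F_\sigma-X$. The claim is Kantorovich duality on a compact set ([14], Theorem 5.10). □

We also need bounds on the fluctuations and the bias. Put

$$\mathcal H=(\mathcal F-f_0)/\sigma,\qquad \widehat h=(\widehat f_\sigma-f_0)/\sigma,\qquad \ell(h)=W(h)-\tfrac12\|h\|^2.$$

Then $\widehat h$ maximizes $\ell$ over the convex set $\mathcal H$. Hence, for $h\in\mathcal H$,

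$$W(h-\widehat h)\le\langle\widehat h,h-\widehat h\rangle,\qquad \tfrac12\|h-\widehat h\|^2\le\ell(\widehat h)-\ell(h). \tag{3.2}$$

Adding two copies of the first inequality shows that replacing $dW$ by $dW+w\,dt$ moves $\widehat h$ by at most $\|w\|$. Gaussian concentration ([3], Section 4.5) therefore gives

$$\|\langle\widehat h-E\widehat h,\theta\rangle\|_4\le C\|\theta\|,\qquad\theta\in L_2(Q). \tag{3.3}$$

For $\sigma\le1/2$, write $v_\sigma=\sigma^{-2/3}\log^{3/2}(1/\sigma)$.

**LEMMA 3.1.** *For each $M>0$,*

$$E\sup\{\ell(f_\nu):|\nu|(Q)\le M/\sigma\}\le C_Mv_\sigma.$$

*In particular, under Assumption A, both $E\ell(\widehat h)$ and $E\|\widehat h\|^2$ are $O(v_\sigma)$.*

**Proof.** Expand in the product Haar basis $\{e\}$ of $L_2(Q)$. There are $O((j+1)2^j)$ basis functions whose support has area $2^{-j}$. For these functions,

$$\sum_e|\langle f_\nu,e\rangle|\le C(j+1)2^{-j/2}|\nu|(Q),\qquad E\max_e|W(e)|\le C\sqrt{j+1}.$$

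For the first bound it suffices to take $\nu=\delta_u$. The coefficient is then at most $2^{-j/2}$ in absolute value, and it vanishes unless $u$ is in the support of $e$. These bounds also show that the expansion of $W(f_\nu)$ holds for all $\nu$ simultaneously.

Choose $J$ with $2^J\asymp\sigma^{-2/3}$. For $j\le J$, each $e$ contributes at most $W(e)^2/2$ to $\ell$. For $j>J$, use the displayed bounds. The expected total is $O(J2^J+J^{3/2}2^{-J/2}/\sigma)=O(v_\sigma)$. Finally, apply (3.2) with $h=0$. □

**LEMMA 3.2.** *Under Assumption A, for each square $Q'\subset(0,1)^2$,*

$$\sigma^{-4/3}\int_{Q'}(E\widehat f_\sigma-f_0)^2\,dt\to0\qquad\text{as }\sigma\to0.$$

**Proof.** Let $b=E\widehat h$. We show that $b$ changes little under translation, and that its local averages are small.

Choose a smooth function $\zeta$ that vanishes near $0$ and $1$ and equals one on both projections of $Q'$. For small $r$ and $z\in[-r,r]^2$, the map

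$$\Phi(t)=(t_1+z_1\zeta(t_1),\ t_2+z_2\zeta(t_2))$$

is a diffeomorphism of $Q$, with Jacobian $J=1+O(r)$. For a suitable $\delta=Cr^\gamma$ we have $(1-\delta)(a\circ\Phi)J\le a$. Consequently $(1-\delta)h\circ\Phi\in\mathcal H$ whenever $h\in\mathcal H$, for either choice of $\mathcal F$.

The formula $W'(h)=W(J^{1/2}\,h\circ\Phi)$ defines another white noise. Let $\ell'$ and $\widehat h'$ be its criterion and maximizer. Put $k=(1-\delta)\widehat h'\circ\Phi\in\mathcal H$. Then

$$\ell(k)=\ell'(\widehat h'+\delta\rho\widehat h'),\qquad \rho=\delta^{-1}\{(1-\delta)(J\circ\Phi^{-1})^{-1/2}-1\}.$$

The function $\rho$ is bounded in $C^2$, uniformly in $r$ and $z$. Hence $\rho\widehat h'=f_\nu$ with $|\nu|(Q)\le C/\sigma$. Lemma 3.1, applied to $\pm\nu$, gives $E|W'(\rho\widehat h')|\le Cv_\sigma$. It follows that

$$E\ell(k)\ge E\ell(\widehat h)-C\delta v_\sigma.$$

By (3.2), $E\|k-\widehat h\|^2\le C\delta v_\sigma$. Since $Ek=(1-\delta)b\circ\Phi$, we obtain

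$$\int_{Q'}\{b(t+z)-b(t)\}^2dt\le Cr^\gamma v_\sigma. \tag{3.4}$$

Next let $\theta$ be the translate of $\eta_r\otimes\eta_r$ centered at a point of $Q'$. For a small constant $c>0$, both functions $\pm c\sigma^{-1}r^4\theta$ belong to $\mathcal H$. Insert them in the first inequality of (3.2) and take expectations. This gives

$$|\langle b,\theta\rangle|\le C\sigma r^{-4}v_\sigma.$$

Together with (3.4),

$$\sigma^{1/3}\|b1_{Q'}\|\le C\sigma^{1/3}(r^\gamma v_\sigma)^{1/2}+C\sigma^{4/3}r^{-4}v_\sigma.$$

The right side tends to zero for $r=\sigma^{1/7}$. □

### 3.2. Extension of the solution to $\mathbb R^2$

For a constant $a>0$, let

$$X_a(x,y)=ax^2y^2/4+W(x,y).$$

The canonical problem is $a=4$.

**THEOREM 3.2.** *(Canonical solution on the plane.) For each $a>0$ there is an almost surely unique random function $\widehat F\in\mathcal C$ satisfying the following conditions:*

*(i) The distributional derivative $\widehat\mu=\partial_{12}^2\widehat F$ is a nonnegative measure.*

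*(ii) For every rectangle $B$ there is a continuous additive function $A_B$ such that*

$$\widehat F+A_B\ge X_a\ \text{ on }B,\qquad\int_B(\widehat F+A_B-X_a)\,d\widehat\mu=0.$$

*(iii) The error $G=\widehat F-ax^2y^2/4$ satisfies*

$$(\tau_tG,\tau_tW)\stackrel{\mathcal D}{=}(G,W)\ \text{ for all }t,\qquad \sup_R\frac{E\,G(R)^4}{|R|^2}<\infty.$$

*Uniqueness holds on any probability space carrying $W$. The error is a measurable function $G=\mathbb G_a[W]$ of $W$ alone.*

**Remark:** Conditions (i) and (ii) correspond to those of Theorem 3.2 in [15]. The minorant becomes a majorant because we integrate by parts in two variables.

These conditions justify calling $\partial_{12}\widehat F$ the MLE. Perturb it by the distribution function $u$ of a signed measure $\pi$ on $B$ with zero marginals, where $\widehat\mu+\pi\ge0$. The log likelihood then changes by

$$\int(X_a-\widehat F)\,d\pi-\tfrac12\|u\|^2\le-\tfrac12\|u\|^2.$$

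The moment bound in (iii) is also satisfied by the noise $W$ itself.

**PROPOSITION 3.1.** *(Scaling.) For $r,s>0$, write $Z^{r,s}(x,y)=(rs)^{-1/2}Z(rx,sy)$. Then, almost surely,*

$$(\mathbb G_a[W])^{r,s}=\mathbb G_{a(rs)^{3/2}}[W^{r,s}],\qquad \tau_t\mathbb G_a[W]=\mathbb G_a[\tau_tW].$$

*In particular, the solution commutes with the maps $(x,y)\mapsto(rx,y/r)$.*

We prepare for the proofs with three lemmas.

**LEMMA 3.3.** *If $Z$ is continuous and $EZ(R)^4\le|R|^2$ for all rectangles $R$ in a rectangle $B$, then*

$$\Big\|\sup_{R\subset B}|R|^{-1/8}|Z(R)|\Big\|_4\le C|B|^{3/8}.$$

**Proof.** By scaling, take $B=Q$. Let $M_{jl}$ be the largest absolute increment over a dyadic rectangle of size $2^{-j}\times2^{-l}$. Then $\|M_{jl}\|_4\le2^{-(j+l)/4}$. Decompose each side of $R$ into dyadic intervals, at most two of each length. This gives

$$|Z(R)|\le4|R|^{1/8}\sum_{j,l\ge0}2^{(j+l)/8}M_{jl},$$

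and the series converges in $L_4(P)$. □

**LEMMA 3.4.** *Let $H_0\ge0$ be continuous on $B=I\times J$. There is a continuous $H$, differing from $H_0$ by an additive function, such that $0\le H\le H_0$ and*

$$|H(x,y)-H(x',y)|\le\sup_{R\subset[x,x']\times J}|H_0(R)|,\qquad H\le\sup_{R\subset B}|H_0(R)|.$$

*The first bound also holds with the coordinates interchanged.*

**Proof.** Subtract from $H_0$ its minimum on each vertical line. Then subtract the minimum of the result on each horizontal line. The resulting $H$ has a zero on every line of both kinds.

If $H(x,y')=0$, then $H(x,y)-H(x',y)$ is at most the absolute mixed increment between $(x,y)$ and $(x',y')$, because $H(x',y')\ge0$. Interchanging $x$ and $x'$ gives the first bound. For the second, choose $x'$ with $H(x',y)=0$. □

In the model (3.1), define local processes at $t\in(0,1)^2$ by

$$G_{\sigma,t}(z)=\sigma^{-4/3}\tau_t(\widehat F_\sigma-F_0)(\sigma^{1/3}z),\qquad W_{\sigma,t}(z)=\sigma^{-1/3}\tau_tW(\sigma^{1/3}z). \tag{3.5}$$

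Here $\widehat f_\sigma-f_0$ is extended by zero outside $Q$. Each $W_{\sigma,t}$ is a Brownian sheet.

**LEMMA 3.5.** *Suppose that Assumption A holds. Let $T$ be uniform on a square $Q'\subset(0,1)^2$ and independent of $W$. Then $(T,G_{\sigma,T},W_{\sigma,T})$ is tight as $\sigma\to0$. Conditionally on $T$, every limit point gives a solution of (i)–(iii) with constant $a(T)$.*

**Proof.** By (3.3),

$$\|G_{\sigma,t}(R)-EG_{\sigma,t}(R)\|_4\le C|R|^{1/2}.$$

The centered processes are therefore tight, by Lemma 3.3. For each rectangle $B$,

$$\sup_{R\subset B}|EG_{\sigma,t}(R)|\le\sigma^{1/3}\int_B|E\widehat h(t+\sigma^{1/3}z)|\,dz.$$

By Lemma 3.2 this tends to zero in $L_1(Q')$. This proves tightness, and Fatou's lemma gives the conditional moment bound in (iii).

For fixed $z$, the laws of $T$ and $T+\sigma^{1/3}z$ differ by $o(1)$ in total variation. Thus a limit point $(T,G,W)$ has the same law as $(T,\tau_zG,\tau_zW)$. Using rational $z$ and continuity, we obtain conditional stationarity.

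Now pass to an almost surely convergent representation. On any bounded set, for small $\sigma$,

$$\partial_{12}^2G_{\sigma,t}+a(t+\sigma^{1/3}z)\,dz=\sigma^{-2/3}\widehat\mu_\sigma(t+\sigma^{1/3}dz). \tag{3.6}$$

These nonnegative measures converge as distributions, and hence vaguely. This proves (i).

For (ii), fix a rectangle containing $B$ in its interior. Theorem 3.1 supplies nonnegative functions on it that differ from $G_{\sigma,T}-W_{\sigma,T}$ by additive functions and vanish almost everywhere for (3.6). By Lemma 3.4 they can be chosen bounded and equicontinuous. Any uniform subsequential limit has the properties required in (ii). □

**Proof of Theorem 3.2.** Lemma 3.5, with constant density, provides a solution on some probability space. The main task is uniqueness.

*Step 1: moment bounds.* For any solution, (iii) and integration by parts give

$$\|\partial_{12}G(\eta_r\otimes\eta_s)\|_2\le C(rs)^{-1/2},\qquad\|\partial_{12}^2G(\eta_r\otimes\eta_s)\|_2\le C(rs)^{-3/2}. \tag{3.7}$$

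The second bound shows that $\widehat\mu$ has intensity $a$. By positivity, it also gives $\|\widehat\mu(R)\|_2\le C$ whenever $|R|\le2$.

A stationary generalized field $u$ with finite second moments has a spectral measure $m$, defined by

$$E|u(\theta)|^2=\int\Big|\int e^{ik\cdot z}\theta(z)\,dz\Big|^2m(dk).$$

The spectral measure of $\partial_{12}G$ puts no mass on the axes. To see this, let $r$ or $s$ tend to infinity in the first bound of (3.7), and use $\psi\ge\cos1$ on $[-1,1]$.

Now take two solutions for the same $W$, and suppose for the moment that $(G,G',W)$ is jointly stationary. Put

$$V=G-G',\qquad\nu=\widehat\mu-\widehat\mu'=\partial_{12}^2V.$$

Let $m$ be the spectral measure of $\partial_{12}V$. Since (3.7) holds for $V$, this measure also vanishes on the axes. We will show that $m=0$.

For a rectangle $B$, write

$$\omega(B)=\sup_{R\subset B}|(G-W)(R)|+\sup_{R\subset B}|(G'-W)(R)|.$$

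Lemma 3.3 gives $\|\omega(B)\|_2\le C|B|^{1/2}$.

*Step 2: comparison of the envelopes.* Let $L\ge2$ be a power of two, $B=[-L,L]^2$, and $\chi=\eta_L\otimes\eta_L$. Let $H$ and $H'$ be the nonnegative functions in (ii) for the two solutions, modified as in Lemma 3.4. Then

$$\int\chi(H-H')\,d\nu=-\int\chi H\,d\widehat\mu'-\int\chi H'\,d\widehat\mu\le0. \tag{3.8}$$

Let $V^\circ$ be obtained from $V$ by centering in each variable with respect to $\eta_L$. Since $H-H'-V$ is additive,

$$H-H'=V^\circ+p(x)+q(y),$$

where

$$p(x)=\int(H-H')(x,y)\eta_L(y)\,dy,\qquad q(y)=\int(H-H')(x,y)\eta_L(x)\,dx-\int\chi(H-H').$$

Lemma 3.4 gives

$$|p|\le2\omega(B),\qquad|p(x)-p(x')|\le\omega([x,x']\times[-L,L]), \tag{3.9}$$

and the corresponding bounds for $q$. By (3.8),

$$\int\chi V^\circ\,d\nu\le\Big|\int\chi p\,d\nu\Big|+\Big|\int\chi q\,d\nu\Big|. \tag{3.10}$$

*Step 3: the left side.* Suppose first that $V$ has been mollified. In the spectral representation of $\partial_{12}V$, the multipliers for $V^\circ(z)$ and for the density of $\nu$ are respectively

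$$\prod_{j=1}^2\frac{e^{ik_jz_j}-\psi(Lk_j)}{ik_j}\qquad\text{and}\qquad\prod_{j=1}^2ik_je^{ik_jz_j}.$$

Multiply the first by the conjugate of the second and integrate against $\chi$. The result is $\prod_j\{1-\psi(Lk_j)^2\}\ge0$.

As the mollification is removed, the integrals $\int\chi V^\circ d\nu$ converge pathwise. They are dominated by a constant times $\sup_{B'}|V|\cdot|\nu|(B')$ for a larger square $B'$, and this variable is integrable. Fatou's lemma on the spectral side yields

$$\mathcal E_L\equiv\int\{1-\psi(Lk_1)^2\}\{1-\psi(Lk_2)^2\}\,m(dk)\le E\int\chi V^\circ\,d\nu. \tag{3.11}$$

*Step 4: the right side.* We use only the pathwise bounds (3.9), so no measurable choice of $H$ or $H'$ is needed. Put $U=\eta_Lp$, extended by zero, and

$$\bar\nu(dx)=\int\eta_L(y)\,\nu(dx,dy).$$

For $|x-x'|\le2r$,

$$|U(x)-U(x')|\le\Omega_r(x)\equiv\frac CL\,\omega([x-2r,x+2r]\times[-L,L])+\frac{Cr}{L^2}\,\omega(B).$$

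Write $r=\alpha/L$. For $\alpha\le L^2$ we have $\|\Omega_r(x)\|_2\le C\alpha^{1/2}/L$. Define also

$$s_L(\alpha)=\|\nu(\eta_{\alpha/L}\otimes\eta_L)\|_2\le C\alpha^{-3/2}.$$

By stationarity, $s_L(\alpha)=\|\bar\nu*\eta_r(x)\|_2$ for every $x$.

Fix a power of two $\alpha_0\le1$, and let $r_0=\alpha_0/L$. With $r$ running over powers of two, telescoping gives

$$\begin{aligned}\int\chi p\,d\nu={}&\int(U-U*\eta_{r_0}*\eta_{r_0})\,d\bar\nu\\&+\sum_{r_0\le r<L}\int\{U*(\eta_r-\eta_{2r})\}\,\{\bar\nu*(\eta_r+\eta_{2r})\}\,dx\\&+\int(U*\eta_L)(\bar\nu*\eta_L)\,dx.\end{aligned} \tag{3.12}$$

All the integrands vanish outside $[-2L,2L]$.

For the first term, cut this interval into $4L^2$ pieces of length $1/L$. On each piece, the total variation of $\bar\nu$ has $L_2(P)$ norm at most $C/L$, by Step 1. The supremum of $\Omega_{r_0}$ on the piece has norm at most $C\alpha_0^{1/8}/L$, by Lemma 3.3. The expected contribution is thus at most $C\alpha_0^{1/8}$.

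In the sum, the first factor is bounded by $2\Omega_r(x)$. By the Cauchy–Schwarz inequality, the term with $r=\alpha/L$ contributes at most

$$C\alpha^{1/2}\{s_L(\alpha)+s_L(2\alpha)\}.$$

Since $|U|\le C\omega(B)/L$, the last term contributes at most $CLs_L(L^2)$.

The same argument applies to $q$, with $\tilde s_L(\alpha)=\|\nu(\eta_L\otimes\eta_{\alpha/L})\|_2$. Combining (3.10)–(3.12), we find

$$\mathcal E_L\le C\alpha_0^{1/8}+C\sum_{\alpha\ge\alpha_0}\alpha^{1/2}\{s_L(\alpha)+\tilde s_L(\alpha)\}. \tag{3.13}$$

The sum is over powers of two. Its terms are at most $C/\alpha$, and $C$ does not depend on $L$ or $\alpha_0$.

*Step 5: two applications of (3.13).* First take $\alpha_0=1$. The right side is bounded in $L$. The integrand defining $\mathcal E_L$ tends to one off the axes, so $m$ is a finite measure.

Now observe that

$$s_L(\alpha)^2=\alpha^{-2}\int\Big\{\frac{\alpha k_1}{L}\psi\Big(\frac{\alpha k_1}{L}\Big)\Big\}^2\{Lk_2\psi(Lk_2)\}^2\,m(dk).$$

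The integrand is bounded and tends to zero pointwise as $L\to\infty$. Because $m$ is finite, $s_L(\alpha)\to0$ for each $\alpha$, and likewise $\tilde s_L(\alpha)\to0$.

Dominated convergence in (3.13) now gives $m(\mathbb R^2)\le C\alpha_0^{1/8}$. Letting $\alpha_0\to0$ gives $m=0$. Since $V$ vanishes on the axes, $G=G'$.

*Step 6: removal of joint stationarity.* Given any two solution laws, couple them to be conditionally independent given $W$. By (iii), their conditional laws given $W$ commute with each $\tau_t$. This coupling is therefore jointly stationary, and Step 5 gives $G=G'$.

Two conditionally independent variables can be equal only if their conditional laws are the same point mass. Hence every solution is the same measurable function of $W$. □

**Proof of Proposition 3.1.** The map $Z\mapsto Z^{r,s}$ preserves the law of $W$. It also preserves (i)–(iii), with $a$ replaced by $a(rs)^{3/2}$. The first identity follows from uniqueness, and the second from (iii). □

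We use the proposition to choose $\mathbb G_a[W]$ jointly measurable in $a$ and $W$.

### 3.3. Small $\sigma$ limits for general monotone $f$

Say that $Z_{\sigma,t}\to_dZ_t$ *in measure* if the Prohorov distance between their laws tends to zero in Lebesgue measure as a function of $t$. Let $\widehat\mu^{(a)}$ denote the measure in Theorem 3.2.

**THEOREM 3.3.** *Under Assumption A, for all $M,\epsilon>0$,*

$$\int_QP\Big(\sup_{|z|\le M}\big|G_{\sigma,t}(z)-\mathbb G_{a(t)}[W_{\sigma,t}](z)\big|>\epsilon\Big)\,dt\to0\qquad\text{as }\sigma\to0.$$

*In particular, for each rectangle $R$,*

$$G_{\sigma,t}\to_d\mathbb G_{a(t)}[W],\qquad\sigma^{-2/3}\widehat\mu_\sigma(t+\sigma^{1/3}R)\to_d\widehat\mu^{(a(t))}(R) \tag{3.14}$$

*in measure.*

**Proof.** Take $T$ as in Lemma 3.5. Put $Y_\sigma=(T,W_{\sigma,T})$ and $\Gamma(t,w)=\mathbb G_{a(t)}[w]$. Lemma 3.5 and uniqueness give

$$(Y_\sigma,G_{\sigma,T})\to_d(Y,\Gamma(Y)),$$

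and every $Y_\sigma$ has the law of $Y$. Approximating $\Gamma$ in probability by continuous maps shows that $G_{\sigma,T}-\Gamma(Y_\sigma)\to0$ in probability. Now let $Q'$ increase to $(0,1)^2$.

The statement about masses follows from (3.6), since the limiting measure almost surely gives no mass to the boundary of $R$. □

**Remark:** In the canonical problem on $[-c,c]^2$, we can ensure compactness by requiring $f=4xy$ on the boundary. After rescaling and subtracting an additive function, this is $\mathcal F_0$ with $a\equiv4$ and $\sigma=(2c)^{-3}$. If $\widehat F_c$ is the integrated MLE, Theorem 3.3 gives

$$c^{-2}\int_{[-c,c]^2}P\big(|\widehat F_c(t+R)-\widehat F(t+R)|>\epsilon\big)\,dt\to0\qquad\text{as }c\to\infty.$$

The same process also appears in a discrete model.

**COROLLARY 3.1.** *Let $f_0$ and $\mathcal F_K$ satisfy Assumption A. Observe $f_0(i/k,j/k)+\epsilon_{ij}$ for $0\le i,j<k$, with independent standard normal errors. Let $\tilde f_n$, $n=k^2$, be the least squares estimator over $\mathcal F_K$, taken constant on the grid cells. Then (3.14) holds in measure for $\tilde f_n$, with $\sigma=n^{-1/2}$.*

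**Proof.** Couple the errors with the increments of $kW$ over the cells. Let $\Pi$ denote averaging over cells, and let $f^*$ minimize $\phi$ over the cellwise constant members of $\mathcal F_K$. Since $f_0$ is Lipschitz and least squares projection is a contraction, $\|\tilde f_n-f^*\|\le C\sigma$.

The function $\Pi\widehat f_\sigma$ is a competitor for $f^*$. It corresponds to $h=\Pi\widehat h+v$, where $v=(\Pi f_0-f_0)/\sigma$ is deterministic, has bounded norm, and is orthogonal to $\Pi\widehat h$. By (3.2),

$$\tfrac12\sigma^{-2}E\|f^*-\widehat f_\sigma\|^2\le E|W(\widehat h-\Pi\widehat h)|+C.$$

Now $W(\Pi f_{\delta_u})$ is the bilinear interpolant of $u\mapsto W(f_{\delta_u})$. The modulus of continuity of Brownian sheet therefore bounds the right side by

$$C\sigma^{-1}\sqrt{\sigma\log(1/\sigma)}=o(\sigma^{-2/3}).$$

Thus $E\|\tilde f_n-\widehat f_\sigma\|^2=o(\sigma^{4/3})$. On each compact set, the supremum distance between their local processes tends to zero in $L_1(dt\times P)$. Theorem 3.3 and (3.6) finish the proof. □

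## 4. The slope process

Take $a=4$. Let $\mathbb S=\partial_{12}\widehat F$ be the slope of the canonical solution, and let $S$ be the closed support of $\widehat\mu$. In one variable the slope is a step function and the support is locally finite. Both statements fail in the plane.

**THEOREM 4.1.**

*(a) Each fixed horizontal or vertical line almost surely misses $S$. Hence, almost surely, $S$ is totally disconnected and both its projections have Lebesgue measure zero.*

*(b) Almost surely there is no nonempty open set on which $\mathbb S$ is a locally integrable function, or even a locally finite signed measure.*

*(c) Almost surely $S$ has accumulation points.*

*(d) The variance of $\widehat\mu(R)$ depends only on the area of $R$. There is a constant $0<\kappa<\infty$ such that*

$$\operatorname{Var}\widehat\mu(R)\sim\kappa\log|R|\qquad\text{as }|R|\to\infty.$$

**Remark:** Since $\partial_{12}\mathbb S=\widehat\mu$, the slope is a distribution function of $\widehat\mu$ plus two generalized functions of one variable. The roughness in (b) lies in these two terms, which the constraint on mixed increments does not control.

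**Proof.** Let $D(x,y)=(2x,y/2)$. For $\theta\in L_2(\mathbb R^2)$, the functions $\theta\circ D^j$ tend weakly to zero as $|j|\to\infty$. Thus $D$ acts ergodically on white noise, and by Proposition 3.1 also on the solution. The same is true of translations.

Put $\nu=\widehat\mu-4\,dz$ and

$$Y_r(y)=\{G(r,y)-2G(0,y)+G(-r,y)\}/r.$$

The second derivative of $Y_r$ is the locally finite signed measure

$$Y_r''(dy)=\int(1-|x|/r)_+\,\nu(dx,dy). \tag{4.1}$$

(a) The event $\{0\in S\}$ is invariant under $D$, so it has probability zero or one. If the probability were one, stationarity would give $S=\mathbb R^2$. Condition (ii) would then force $G=W$. But $Y_1$ would be a multiple of Brownian motion, contrary to (4.1). Hence $P(0\in S)=0$.

By scaling, the probability that $S$ meets $\{0\}\times[-L,L]$ does not depend on $L$. Since $S$ is closed, letting $L\downarrow0$ shows that this probability is zero. Horizontal lines are treated in the same way. The remaining assertions follow by using rational lines and Fubini's theorem.

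(b) Let $Z_r$ be the right derivative of $Y_r$ at zero. It is the value of $Z_1$ computed from $G(rx,y/r)$. The sequence $(Z_{2^{-j}})$ is therefore stationary and ergodic.

The variable $Z_1$ is not almost surely zero. Otherwise stationarity in $y$ would give $Y_1\equiv0$. By (4.1) we would have $\int(1-|x|)_+\widehat\mu(dx,dy)=4\,dy$, contradicting (a). Thus, almost surely, $Z_r$ does not tend to zero as $r\to0$.

For fixed $y>0$, however,

$$|Y_r(y)-yZ_r|\le y\,|\nu|([-r,r]\times[0,y])\to0.$$

So $Y_r(y)$ does not tend to zero, and $G(\cdot,y)$ is not differentiable at zero.

By stationarity and Fubini's theorem, almost surely all the functions $G(\cdot,y_1)-G(\cdot,y_0)$, for rational $y_0<y_1$, are nondifferentiable almost everywhere. If $\mathbb S$ were a finite signed measure on an open rectangle, one of them would have bounded variation on an interval. This is impossible.

(c) Suppose the claim fails. By translation ergodicity, $S$ is then almost surely locally finite, so all its points are atoms. We will show that $\widehat\mu$ does not respond to changes in the data.

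The Palm distribution of $\widehat\mu$ is invariant under the area preserving map $D$. By Poincaré recurrence, almost surely each $z\in S$ has an $\epsilon>0$ such that

$$S\cap(z+D^j[-\epsilon,\epsilon]^2)=\{z\}\quad\text{for infinitely many }j. \tag{4.2}$$

Fix $w\in L_2(\mathbb R^2)$. Let $\mathbb S_s$ and $\mu_s$ be the slope and the measure computed from $dW+sw\,dz$. The laws of these noises are mutually absolutely continuous.

Theorem 3.3 represents $\mathbb G_4$ as a limit in probability of rescaled estimators on squares. Their Lipschitz property, noted after (3.2), passes to the limit by lower semicontinuity of the norm:

$$\|\mathbb S_s-\mathbb S_{s'}\|\le|s-s'|\,\|w\|\quad\text{almost surely}.$$

Extending from rational $s$, choose a version for which $s\mapsto\mathbb S_s-\mathbb S_0$ is Lipschitz into $L_2$. For almost every $s$ it has a derivative $u\in L_2$, and the support of $\mu_s$ is locally finite and satisfies (4.2). Fix such an $s$, and put $\pi=\partial_{12}u$.

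If a test function $\theta\ge0$ vanishes on the support of $\mu_s$, then $s'\mapsto\mu_{s'}(\theta)$ has a minimum at $s$. Hence $\pi(\theta)=0$. Near a support point $z$, the distribution $\pi$ is therefore a finite combination of $\delta_z$ and its derivatives.

For every test function $\theta$, the Cauchy–Schwarz inequality gives

$$\pi\big(\theta((\cdot-z)/r)\big)=o(1/r)\qquad\text{as }r\to0.$$

This excludes all derivatives, so $\pi=b\delta_z$ near $z$.

Now take $\theta$ supported in $[-\epsilon,\epsilon]^2$ with $\theta(0)=1$. Along the sequence in (4.2),

$$b=\big\langle u,(\partial_{12}\theta)(D^{-j}(\cdot-z))\big\rangle\to0.$$

Thus $\pi=0$ for almost every $s$, and $\mu_s$ is constant in $s$.

We have shown that $\widehat\mu$ is unchanged by each Cameron–Martin shift. By the Gaussian zero-one law ([3], Section 2.5), it is deterministic, and so equals $4\,dz$. This contradicts (a).

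(d) The first assertion follows from Proposition 3.1. Fold the spectral measure of $\partial_{12}G$ onto the positive quadrant. It has no mass on the axes and is invariant under $(k_1,k_2)\mapsto(rk_1,k_2/r)$. In the coordinates $p=k_1k_2$ and $k=k_2$, it therefore has the form $M(dp)\,dk/k$, with $M$ finite on bounded sets.

Approximating $1_R$ by mollification gives

$$\operatorname{Var}\widehat\mu(R)=16\int I(p|R|)\,M(dp),\qquad I(q)=\int_0^\infty\sin^2\Big(\frac q{2k}\Big)\sin^2\Big(\frac k2\Big)\frac{dk}k.$$

We claim that $I(q)=\frac14\log_+q+O(1)$. The contribution from outside $1\le k\le q$ is bounded. Inside this range, write the product of sines as $\frac14(1-\cos k)(1-\cos(q/k))$. The single cosines have bounded integrals. After substituting $k=\sqrt q\,e^v$, the product of cosines yields integrals of $\cos(2\sqrt q\cosh v)$ and $\cos(2\sqrt q\sinh v)$. These are bounded, by integration by parts on $|v|\ge1$. This proves the claim.

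Since the variance is finite for $|R|=1$, we have $\int(1+\log_+p)\,M(dp)<\infty$. Dominated convergence proves (d), with $\kappa=4M(0,\infty)$. Finally, $M\ne0$ by (a). □

## 5. Three or more variables

Conditions (i)–(iii) make sense on $\mathbb R^d$. The drift becomes $t_1^2\cdots t_d^2$, and additive functions become sums of functions of $d-1$ variables. The inequality in (ii) reverses when $d$ is odd.

A unique solution would commute with translations and with the group $\mathcal D$ of positive diagonal matrices of determinant one. For $d\ge3$, these symmetries are already too restrictive. The counting argument below is related to the random examples for the small ball inequality; see [2].

**THEOREM 5.1.** *Let $d\ge3$, let $W$ be white noise on $\mathbb R^d$, and let $\mu$ be a nonnegative random measure with finite intensity $\lambda$. Suppose that the law of $(\mu,W)$ is invariant under translations and under $\mathcal D$. Then*

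$$E\{\mu(B)\mid W\}=\lambda|B|\qquad\text{almost surely}$$

*for each bounded Borel set $B$. Consequently, the $d$-variate analogue of Theorem 3.2 is false.*

**Proof.** We may assume $\lambda>0$. Let $E^0$ denote expectation under the Palm distribution of $W$ with respect to $\mu$. This distribution is invariant under $\mathcal D$.

Take a real Schwartz function $\theta$ whose Fourier transform has compact support disjoint from the coordinate hyperplanes. For large fixed $b$, put

$$D_j=\operatorname{diag}(b^{j_1},\dots,b^{j_{d-1}},b^{-j_1-\dots-j_{d-1}}),\qquad j\in\{1,\dots,n\}^{d-1}.$$

The functions $\theta\circ D_j$ have disjoint spectra. Hence, for fixed $z$,

$$\Psi_n(z)=n^{1-d}\sum_j\Big\{\exp\big(iW(\theta(D_j(\cdot-z)))\big)-e^{-\|\theta\|^2/2}\Big\}$$

is an average of $n^{d-1}$ independent, bounded, centered variables. Hoeffding's inequality gives

$$P(|\Psi_n(z)|>\epsilon)\le4\exp(-c\epsilon^2n^{d-1}).$$

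By Sobolev's inequality applied to the Gaussian fields in the exponents, the expected Lipschitz constant of $\Psi_n$ on $[0,1]^d$ is at most $e^{Cn}$. A grid with $e^{C'n}$ points therefore suffices to control its supremum. Since $d-1>1$, we obtain $\sup_{[0,1]^d}|\Psi_n|\to0$ in probability.

By invariance and dominated convergence,

$$\lambda\{E^0e^{iW(\theta)}-e^{-\|\theta\|^2/2}\}=E\int_{[0,1]^d}\Psi_n\,d\mu\to0.$$

The left side does not depend on $n$, so it is zero. The same holds for every translate of $\theta$. Campbell's formula now gives

$$E\{\mu(B)e^{iW(\theta)}\}=\lambda\int_BE^0e^{iW(\theta(\cdot+z))}\,dz=\lambda|B|\,Ee^{iW(\theta)}.$$

The admissible $\theta$ form a dense subspace of $L_2$, which proves the first assertion.

If Theorem 3.2 held in $d$ variables, its measure would be a function of $W$ with the stated invariances. It would have intensity $2^d$, as in (3.7), and so would equal $2^d\,dz$. Condition (ii) would then force the derivative $\partial_1^2\cdots\partial_d^2$ of Brownian sheet to vanish, which is false. □

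## 6. Some Open Problems

Questions:

1. Does (3.14) hold at every interior point? A related problem is to remove stationarity from the uniqueness assertion of Theorem 3.2.
2. Does $\widehat\mu$ have atoms? What is the Hausdorff dimension of its support?
3. Can the constant $\kappa$ of Theorem 4.1 be computed?
4. Is the same process the local limit of the MLE for bivariate current status data? Our argument would require replacements for (3.3) and Lemma 3.2, together with a local expansion of the Fenchel conditions in that model.
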